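# HOW THE BAYES-OPTIMAL POLICY ALLOCATES SAMPLES IN RANKING AND SELECTION UNDER UNKNOWN VARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian fixed-budget ranking and selection has an exactly optimal policy, defined by an intractable dynamic program. The usual substitute is the allocation that maximizes the decay rate of the posterior error probability. We analyze the dynamic program itself as the budget grows, for independent normal alternatives with distinct means, unknown variances and Normal-Gamma priors. For two alternatives with unequal variances, the share of the noisier one lies asymptotically strictly between one half and its Neyman share. We find the exact limit when the gap in means is sufficiently small or sufficiently large. For three or more alternatives, after a first stage that uses a small fixed fraction of the budget, the policy spends almost all of an explicit initial portion of the budget on the best alternative, as expected improvement does. Both results yield families of instances where the final allocation differs from the rate-optimal one.

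## 1 INTRODUCTION

Ranking and selection (R&S) uses noisy simulation output to choose the best of finitely many alternatives. In its Bayesian fixed-budget form, samples are allocated one at a time so as to minimize the probability of false selection (PFS) when the budget ends. The optimal policy solves a dynamic program (Peng et al. 2018) that can be computed only for very small problems.

Much of the literature therefore works with a substitute, the static allocation under which the PFS decays at the fastest exponential rate (Glynn and Juneja 2004; Russo 2020). This rate-optimal allocation underlies the optimal computing budget allocation (OCBA) methodology and is a standard benchmark for sequential methods. For example, expected improvement (EI) gives almost all samples to the best alternative (Ryzhov 2016), and it has been modified to remove this behavior (Qin et al. 2017; Chen and Ryzhov 2019).

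Ryzhov (2016) asked whether unknown variances change the optimal allocation. Du, Gao, and Ryzhov (2025) answered this for the rate of the posterior PFS, and Du, Ryzhov, and Gao (2025) extended the answer to multi-parameter families. The same rate governs the fixed-confidence problem (Jourdan et al. 2023). On the frequentist side, Li and Wan (2026) showed that consistent procedures converging to the Glynn–Juneja allocation have subexponential error when variances are unknown.

These works leave open how the optimal policy itself allocates the budget. That policy is understood for two alternatives with known variances (see, e.g., Frazier et al. 2008), and its frequentist regret need not decay exponentially (Komiyama 2022). To our knowledge, its asymptotic allocation has not been described for unknown variances or for more than two alternatives.

This research gives two results on that question, for normal alternatives with distinct means and Normal-Gamma priors.

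1. **Two alternatives (Theorem 1).** With unequal variances, the optimal policy ends strictly between equal allocation and Neyman allocation. For small gaps and for large gaps, we obtain its exact limit. The rate-optimal allocation, in contrast, is exactly the Neyman allocation unless the gap is large.
2. **Three or more alternatives (Theorem 2).** After a small first stage proportional to the budget, the optimal policy samples almost exclusively the best alternative for an explicit fraction of the budget. For bounded gaps and variances, this fraction does not shrink as alternatives are added, whereas the rate-optimal share of the best alternative tends to zero.

The analysis does not follow from a large deviations estimate of the value function. All actions give the same exponent, and they often differ only in exponentially smaller terms. We therefore estimate the loss from each action directly, and transport these estimates between states by changing the order of samples. The interchange identity in Lemma 5 goes back to Berry (1972). Our indices are related to the value-of-information criteria of Chick et al. (2010) and Frazier and Powell (2010).

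Section 2 formulates the problem. Section 3 develops the rate estimates. Sections 4 and 5 treat two alternatives and three or more alternatives, and Section 6 concludes.

## 2 PROBLEM FORMULATION

There are $k$ alternatives. Alternative $a$ has an independent stream of $N(\mu_a,\sigma_a^2)$ samples, shared across all budgets $n$, and "almost surely" refers to these streams. The means are distinct. We write $*$ for the best alternative and $\Delta_a=\mu_*-\mu_a$.

### 2.1 The Rate-Optimal Allocation and EI

Under static proportions $\vec p$, the posterior PFS decays at rate $\min_{a\ne *}\mathscr R_a$, where

$$\mathscr R_a=\min_z\Big\{\frac{p_a}{2}\log\Big(1+\frac{(z-\mu_a)^2}{\sigma_a^2}\Big)+\frac{p_*}{2}\log\Big(1+\frac{(z-\mu_*)^2}{\sigma_*^2}\Big)\Big\}.\tag{1}$$

This rate has a unique maximizer $\vec p^{\,*}$ (Du, Gao, and Ryzhov 2025, Theorems 1 and 3). EI gives $n-O(\log n)$ samples to $*$ and divides the rest in inverse proportion to $E_a\triangleq\frac12\log(1+\Delta_a^2/\sigma_a^2)$.

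### 2.2 The Bayes-Optimal Policy

The decision maker models the mean and variance of $a$ as a random pair $(\theta_a,q_a)$. The priors are independent, proper, Normal-Gamma, and do not depend on $n$. After $N_a$ samples, $1/q_a$ is Gamma with shape $\alpha_a$ and rate $\beta_a$, and $\theta_a\mid q_a\sim N(m_a,q_a/\kappa_a)$. Here $\kappa_a-N_a$ and $\alpha_a-N_a/2$ are prior constants. Put

$$x_a=N_a/n,\qquad v_a=\beta_a/\alpha_a,\qquad r=1-\textstyle\sum_a x_a .$$

The state is $s=(x,m,v)$. The symbols $\mathbb P$ and $\mathbb E$ refer to the beliefs at the current state.

Let $\Pi_a$ be the posterior probability that $a$ is best. Let $P_a$ be the expectation operator for one more sample of $a$; these operators commute. The optimal probability of correct selection (PCS) satisfies $V=\max_a\Pi_a$ when $r=0$, and $V=\max_aP_aV$ otherwise. The *loss* from sampling $a$ is

$$L_a\triangleq V-P_aV\ge0 .$$

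An *optimal policy* takes a first stage of $n_0\ge1$ samples from each alternative, then always samples an alternative with $L_a=0$, and finally selects one with the largest $\Pi_a$. Ties are broken arbitrarily. For $k=2$, it selects the larger posterior mean. We assume $n_0/n\to\varepsilon\in[0,1/k)$.

We need two standard facts. First, take $j$ more samples of $a$ and let $u=1/\kappa_a-1/(\kappa_a+j)$. Then

$$m_a'=m_a+\sqrt{q_au}\,Z,\qquad 2\beta_a'=2\beta_a+q_a(Z^2+\chi^2_{j-1}),\tag{2}$$

with $q_a$, $Z\sim N(0,1)$ and $\chi^2_{j-1}$ independent. Given $q_a$, the posterior mean is a Brownian motion observed at the times $q_au$. Since $\mathbb P(|Z|\ge t)\le e^{-t^2/2}$,

$$\mathbb P(|m_a'-m_a|\ge d)\le\big(1+d^2/(2\beta_au)\big)^{-\alpha_a}.\tag{3}$$

The same bound with $u=1/\kappa_a$ holds for $|\theta_a-m_a|$.

Second, condition on the variances, so that a difference $\theta_a-\theta_b$ is $N(D,\Sigma)$. If sampling reduces $\Sigma$ by a fixed amount $t$, the posterior means order the pair correctly with probability $H(t)=\mathbb E\,\Phi(|D+\sqrt tZ|/\sqrt{\Sigma-t})$. Tanaka's formula gives

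$$H'(t)=\frac{e^{-D^2/(2t)}}{2\pi\sqrt{t(\Sigma-t)}}.\tag{4}$$

An adaptive policy whose reduction never exceeds $t$ does no better than $H(t)$. Indeed, an extra normal observation can bring the reduction to exactly $t$. This cannot hurt, and the final posterior mean is then $N(D,t)$. In particular, for $k=2$ and known variances, the optimal allocation tends to the Neyman allocation $N_1/N_2=\sigma_1/\sigma_2$.

## 3 CONVERGENCE RATE OF THE SAMPLING LOSS

Let $\Omega$ be the set of $\omega=(x,m,v)$ with all $x_a,v_a>0$, with $r>0$, and with distinct $m_a$. At such a point, $*$ denotes the *leader*, the alternative with the largest $m_a$. An estimate "at $\omega$" holds along every sequence of states $s_n\to\omega$. Define

$$\rho_b(\omega)\triangleq\sup_{s_n\to\omega}\ \limsup_{n\to\infty}\ -\tfrac1n\log L_b(s_n).$$

If $\rho_b(\omega)<\infty$, then for large $n$ no optimal policy samples $b$ near $\omega$.

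Let $N(j)$ be the vector of counts after $j$ samples. Every subsequence of the functions $t\mapsto N(\lfloor tn\rfloor)/n$ has a further subsequence converging uniformly to a continuous nondecreasing *limit path* $x(t)$. By the strong law of large numbers, almost surely every limit path has the following property.

**(P)** If $k\varepsilon\le t<1$, all $x_a(t)>0$, and $\rho_b(x(t),\mu,\sigma^2)<\infty$, then $x_b$ is constant just after time $t$.

Let $\psi(t)=(t-1-\log t)/2$. The cost of moving the posterior mean of $a$ to $z$, while its share grows to $y>x_a$, is

$$I_a(y,z)\triangleq\min_{q>0}\Big\{x_a\psi\Big(\frac{v_a}{q}\Big)+\frac{(z-m_a)^2}{2q(1/x_a-1/y)}\Big\}=\frac{x_a}2\log\Big(1+\frac{y}{y-x_a}\frac{(z-m_a)^2}{v_a}\Big).\tag{5}$$

With the slope $\ell=(z-m_a)/(1/x_a-1/y)$, the minimizer is $\hat q=v_a+\ell(z-m_a)/x_a$. Set $I_a(x_a,z)=0$ if $z=m_a$, and $\infty$ otherwise.

The factor $y/(y-x_a)$ distinguishes (5) from (1). Equation (1) measures the chance that the leader is wrong, while (5) measures the chance that the remaining samples will reveal this.

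For vectors, let $I(y,z)=\sum_aI_a(y_a,z_a)$ if $y\ge x$ and $\sum_a y_a=1$, and $I=\infty$ otherwise. This function is jointly lower semicontinuous in $(\omega,y,z)$ and has compact level sets. Define

$$\mathcal C_\delta=\{(y,z):z_*\le\max_{a\ne*}z_a+\delta\},\qquad F=\min_{\mathcal C_0}I,\qquad F^{(c)}=\min_{\mathcal C_0\cap\{y_c=x_c\}}I .$$

Thus $F$ is the cost of overturning the leader, and $F^{(c)}$ is that cost when $c$ is never sampled again.

**Lemma 1** At $\omega\in\Omega$, the following hold uniformly over policies.

1. The final $(x,m)$ lies in a closed set $\mathcal E$ with probability at most $\exp(-n\min_{\mathcal E}I+o(n))$.
2. For every $M$ there is $C$ such that, for large $n$ and outside an event of probability $e^{-Mn}$, all $q_a$ and all final $v_a$ lie in $[1/C,C]$.

*Proof.* There are at most $(n+1)^k$ final count vectors, so it suffices to treat fixed counts. By (3), the variables $\alpha_a\log(1+(m_a'-m_a)^2/(2\beta_au))$ of the sampled alternatives are independent and dominated by standard exponential variables. On $\mathcal E$, their sum is at least $n\min_{\mathcal E}I-o(n)$ by lower semicontinuity. Part 2 follows from (2) and Gamma tail bounds. ∎

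When the final variances are bounded and $n$ is large, (3) shows that the leader is selected unless the final $(x,m)$ lies in $\mathcal C_\delta$.

Next we consider intermediate states. For $x'>x_a$ and a pair $(m',v')$, define $q'$ and the cost $J$ by

$$x'v'=x_av_a+(x'-x_a)q'+\frac{(m'-m_a)^2}{1/x_a-1/x'},\qquad 2J=x'\log v'-x_a\log v_a-(x'-x_a)\log q',$$

with $J=\infty$ if $q'\le0$.

The *route* of $a$ to $(y,z)$ consists of the states obtained, for $x_a\le x'<y$, by taking $m'=m_a+\ell(1/x_a-1/x')$ and $q'=\hat q$. The other alternatives are unchanged. The quantities $\hat q$ and $\ell$ are constant along a route, and costs add. If $z=m_a$, the route has zero cost and changes only $x_a$.

**Lemma 2**

1. After $(x'-x_a)n+o(n)$ samples of $a$, the pair $(m_a',v_a')$ satisfies a large deviations principle with rate $J$.
2. Let $\omega'$ lie on the route to $(y,z)$, with $x'>x_a$ and cost $J$. Let $I_a'$ denote (5) at $\omega'$. Then $J+I_a'(\bar y,\bar z)\ge I_a(\bar y,\bar z)$ whenever $\bar y\ge x'$. Equality holds at $(y,z)$, and only there if $z\ne m_a$.

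*Proof.* For every $q>0$,

$$J+x'\psi\Big(\frac{v'}q\Big)=x_a\psi\Big(\frac{v_a}q\Big)+(x'-x_a)\psi\Big(\frac{q'}q\Big)+\frac{(m'-m_a)^2}{2q(1/x_a-1/x')}.$$

The three terms on the right are the rates of the three independent variables in (2). The minimum over $q$ is $J$, so the contraction principle gives part 1.

For part 2, add $(\bar z-m')^2/(2q(1/x'-1/\bar y))$ to both sides and minimize over $q$. The left side becomes $J+I_a'(\bar y,\bar z)$. On the right, drop the middle term and apply the Cauchy–Schwarz inequality to the two quadratic terms. Equality holds exactly when $(\bar y,\bar z)$ has slope $\ell$ and minimizer $\hat q$ in (5). If $\ell\ne0$, these two quantities determine $(y,z)$. ∎

The main tool is an interchange argument.

**Lemma 3** Let $b\ne c$.

1. For $1\le j<nr$, we have $L_b\ge P_c^jL_b-B_j$. Here $B_j$ is the supremum, over sampling policies, of the probability that $c$ receives fewer than $j$ further samples and the current leader is not selected.
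2. Let $\omega_t$, $0\le t\le T$, be a segment in $\Omega$ of a route of $c$. Let $J_t$ be the cost from $\omega_t$ to $\omega_T$. If $J_t+\rho_b(\omega_T)<F^{(c)}(\omega_t)$ for all $t$, then $\rho_b(\omega_0)\le J_0+\rho_b(\omega_T)$.

*Proof.* Let $\pi$ sample $b$ and then act optimally. A second policy samples $b$, stores $j$ samples of $c$, and then imitates $\pi$, using stored samples first. If it cannot complete the imitation, it selects the current leader. This happens only when $\pi$ uses fewer than $j$ samples of $c$, so the two selections differ with probability at most $B_j$. Hence $P_bV\le P_c^jP_bV+B_j$. Subtracting this from $V\ge P_c^jV$ proves part 1.

For part 2, lower semicontinuity and compactness give $\delta,\eta>0$ such that the hypothesis still holds when $F^{(c)}$ is replaced by the minimum of $I$ over $\mathcal C_\delta\cap\{y_c\le x_c+\eta\}$. Divide the segment into steps that increase $x_c$ by at most $\eta$, and induct backward. At a division point $\omega_t$, Lemma 2 and the induction hypothesis give

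$$P_c^jL_b\ge\exp\big(-n(J_t+\rho_b(\omega_T))-o(n)\big),$$

where $j$ is the number of samples in the step. By Lemma 1, $B_j$ is exponentially smaller. Part 1 completes the step. ∎

## 4 ASYMPTOTIC ALLOCATION FOR TWO ALTERNATIVES

In this section $k=2$, and we write

$$D=m_1-m_2,\qquad y_a=x_a+r,\qquad \hat q_a=v_a+\frac{y_aD^2}{r},\qquad S_a=\frac{x_a}2\log\frac{\hat q_a}{v_a}.$$

The index $S_a$ is the cost of overturning the leader by sampling only $a$. Thus $F^{(1)}=S_2$ and $F^{(2)}=S_1$.

**Lemma 4** If $S_1<S_2$ and $\hat q_1/y_1^2>v_2/x_2^2$, then $\rho_2\le S_1$. The same holds with the labels exchanged.

*Proof.* Follow the route of alternative 1 to $(y_1,m_2)$. Along it, $\hat q_1$ and $y_1$ are constant, $S_1$ is the remaining cost, and $d\triangleq D^2/r$ is proportional to $(y_1-x_1)/x_1^2$. The inequality $S_1<S_2$ is equivalent to

$$\Psi(x_1)\triangleq\frac{(1-y_1d/\hat q_1)^{-x_1/x_2}-1}{d}<\frac{1-x_1}{v_2}.$$

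The two hypotheses say that this holds at the start of the route and in the limit $x_1\to y_1$.

By the binomial series, $\Psi$ is a nonnegative combination of the functions $x_1^{\,l-2(i-1)}(y_1-x_1)^{i-1}$, $1\le l\le i$. For $i=1$ this function is linear. For $i\ge2$ it is a product of nonnegative, nonincreasing convex functions. So $\Psi$ is convex, and $S_1<S_2$ along the whole route. By Lemma 3, it remains to prove $\rho_2\le S_1$ at one point of the route.

Choose $\delta>0$ with $\hat q_1/y_1^2>(1+2\delta)v_2/x_2^2$, and let $\mathcal B=\{q_1/y_1^2\le(1+\delta)q_2/x_2^2\}$. Toward the end of the route, $v_1\to\hat q_1$ and $S_1\to0$. We can therefore choose a point where $\mathbb P(\mathcal B)\le e^{-\gamma n}$ with $\gamma>S_1$.

Given the variances, let $t_1$ be the reduction of $\Sigma$ from sampling only alternative 1. Let $t_2$ be the largest reduction possible with at least one sample of alternative 2. Off $\mathcal B$, every remaining sample of 1 reduces $\Sigma$ more than any sample of 2, so $t_2<t_1$. Hence

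$$L_2\ge\mathbb E\big[(H(t_1)-H(t_2))\mathbb I_{\mathcal B^c}\big]-\mathbb P(\mathcal B).$$

For $(q_1,q_2)$ near $(\hat q_1,v_2)$, we have $t_1-t_2\asymp n^{-2}$ and $nt_1\to q_1(1/x_1-1/y_1)$. By (4) and (5), the expectation is at least $e^{-nS_1-o(n)}$. ∎

Small gaps require a sharper interchange bound. Define

$$\zeta=\frac{x_1}{r}\Big(1-\frac{\hat q_1x_2^2}{v_2y_1^2}\Big)^+,\qquad \tilde S_1=S_1+r\psi(1+\zeta).$$

**Lemma 5** For $b=1$ and $c=2$, part 2 of Lemma 3 holds with $\tilde S_1$ in place of $F^{(2)}$.

*Proof.* While at least two samples remain, $L_1+P_1L_2=L_2+P_2L_1$, because both sides equal $V-P_1P_2V$. Since $\min(L_1,L_2)=0$, we get $L_2\le P_1L_2$ and $L_1\ge P_2L_1-P_1L_2$. Iterating,

$$L_1\ge P_2^jL_1-\sum_{i<j}P_2^iP_1^{nr-1-i}L_2.\tag{6}$$

Consider a state with one sample left. There $L_2=(K_1-K_2)^+$, where $K_a=\mathbb Ef(t_a)$, $f(t)=H(t)-H(0)$, and $t_a=q_a/(\kappa_a(\kappa_a+1))$. The gain $K_1$ is at most the probability that a sample of 1 reverses the order of the means. By Lemma 1, we may restrict attention to bounded final variances. Then, by (2), a reversal requires the gap before and after it to be $O(n^{-1/2})$. It also leaves $v_1'\ge\bar v-o(1)$, where $\bar v=v_1+nx_1D^2$.

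Suppose $\bar v/x_1^2\le(1-\delta)v_2/x_2^2$. By (4), $f(t_1)=\exp(-D^2/(2t_1)+O(\log n))$ for variances in compact sets. By Laplace's method, all but a vanishing fraction of $K_1$ comes from $(q_1,q_2)$ near $(\bar v,v_2)$. There $t_2\ge(1+\delta/2)t_1$. Since $f(t)/\sqrt t$ is increasing by (4), we get $K_2>K_1$ for large $n$.

Consequently, up to an error $e^{-Mn}$ with $M$ arbitrary, each term of the sum in (6) is at most the probability that the final state satisfies

$$|m_1-m_2|\le\delta,\qquad v_1/x_1^2\ge(1-2\delta)v_2/x_2^2 .$$

Take $j\le\eta n$ and let $\eta,\delta\to0$. By (2) and (3), the cost of any fixed change in $m_2$, or any fixed decrease in $v_2$, tends to infinity. By Lemma 2, the limiting exponent is therefore at least the minimum of $J$ over $x'=y_1$, $m'=m_2$ and $v'\ge v_2y_1^2/x_2^2$. With $\xi=(x_1/r)(1-\hat q_1/v')$,

$$J=S_1+\frac{x_1}2\log\frac{v'}{\hat q_1}-\frac r2\log(1+\xi)\ge S_1+r\psi(1+\xi)\ge\tilde S_1 .$$

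By compactness, one $\eta$ works for the whole segment. The proof of Lemma 3 now applies with (6) in place of its part 1. ∎

From now on in this section, evaluate the indices at $(m,v)=(\mu,\sigma^2)$. Assume $\sigma_1>\sigma_2$, and put $\Delta=|\mu_1-\mu_2|$,

$$\nu=\frac{\sigma_1}{\sigma_1+\sigma_2},\qquad \bar p=\frac{\sigma_1}{\sigma_1+\sqrt{\sigma_2^2+\Delta^2}}<\nu .$$

Let $p^\circ$ be the supremum of $x_1$ over all positive $x_1,x_2,r$ with sum one such that $S_1<S_2$, that is,

$$x_1\log\Big(1+\frac{x_1+r}{r}\frac{\Delta^2}{\sigma_1^2}\Big)<x_2\log\Big(1+\frac{x_2+r}{r}\frac{\Delta^2}{\sigma_2^2}\Big).\tag{7}$$

**Lemma 6**

1. If $S_1\le S_2$ at $(x_1,x_2)$, then $S_1<S_2$ at $(x_1',x_2)$ for $0<x_1'<x_1$.
2. If $x_1>1/2$, $x_2\le1-\nu$ and $S_1=S_2$, then $\partial(S_2-S_1)/\partial x_2>0$.
3. $1/2<p^\circ<\nu$.

*Proof.* Let $U_a=y_a\Delta^2/(r\sigma_a^2)$. If $x_1\le x_2$, then $S_1<S_2$ directly. Otherwise, $S_1\le S_2$ is equivalent to

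$$\frac{(1+U_1)^{x_1/x_2}-1}{U_1}\le\frac{(1-x_1)\sigma_1^2}{(1-x_2)\sigma_2^2}.$$

The left side increases in $x_1$ and the right side strictly decreases. This proves part 1.

For part 2, let $S_1=S_2=S$, $A_a=2S/x_a$, and $\chi(t)=(1-e^{-t})/t$. Differentiation gives

$$\frac{\partial S_1}{\partial x_2}=\frac Sr\frac{x_1}{y_1}\chi(A_1),\qquad\frac{\partial S_2}{\partial x_2}=\frac Sr\Big(\frac r{x_2}+\chi(A_2)\Big).$$

We have $A_1<A_2$, and $\chi(t)\chi(-t)$ increases for $t>0$. Therefore

$$\frac{\chi(A_1)}{\chi(A_2)}\le\frac{\chi(-A_2)}{\chi(-A_1)}=\frac{x_2U_2}{x_1U_1}\le\frac{y_1y_2}{x_1x_2},$$

where the last step uses $x_2\le1-\nu$. Thus $(x_1/y_1)\chi(A_1)\le(1+r/x_2)\chi(A_2)<\chi(A_2)+r/x_2$.

For part 3, at $x_1=1/2$ we have $S_2-S_1\to\frac12\log(\sigma_1/\sigma_2)>0$ as $r\to0$. Hence $p^\circ>1/2$. Uniformly for $x_1$ near $\nu$, the difference $S_2-S_1$ is negative near both ends of $0<x_2<1-x_1$. At $x_1=\nu$, part 2 shows that it has no zero. It is therefore negative throughout for $x_1$ slightly below $\nu$, and part 1 gives $p^\circ<\nu$. ∎

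The next lemma removes the need for a large first stage.

**Lemma 7** Almost surely, every limit path has $x_1(t),x_2(t)>0$ for all $t>0$.

*Proof.* The argument is symmetric in the two alternatives. Suppose $x_2(t_0)=0$ with $0<t_0<1/2$. Consider visited states with $x_1\in[t_0/2,t_0]$ and $x_2\le\eta/2$. Almost surely, over all $N_2\ge1$, the quantities $m_2$, $v_2$ and $1/v_2$ are bounded, and $m_2$ is bounded away from $\mu_1$. By reflection, assume $m_2>m_1$.

Fix a large $M$. Consider the event that the next samples of 2, until $N_2=\lfloor\eta n\rfloor$, fall alternately in $[M,M+1]$ and $[3M,3M+1]$. Along these samples, $m_2$, $v_2$ and $1/v_2$ stay bounded, and $m_2-m_1$ stays bounded below. So each step has predictive probability at least some $c>0$. Also, by (3), the error $B_1$ in Lemma 3 is at most $e^{-\gamma n}$. Neither $c$ nor $\gamma$ depends on $\eta$.

At the end, $v_2\ge M^2/4$ and $S_2=O(\eta)<S_1$. Lemma 4 with exchanged labels, together with compactness, gives $L_1\ge e^{-O(\eta)n}$ there. Iterating part 1 of Lemma 3 with $j=1$ gives, at the original state,

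$$L_1\ge c^{\eta n}e^{-O(\eta)n}-ne^{-\gamma n}>0$$

for small $\eta$ and large $n$. Alternative 1 is thus not sampled at these states, which contradicts $x_1(t)=t$ on $[0,t_0]$. ∎

**Theorem 1** Let $k=2$, $\sigma_1>\sigma_2$, $\Delta>0$ and $0\le\varepsilon\le1-\nu$. Under every optimal policy, the final count satisfies, almost surely,

$$\frac12<p^\circ\le\liminf_{n\to\infty}\frac{N_1}n\le\limsup_{n\to\infty}\frac{N_1}n\le\max(p^\circ,\bar p)<\nu .$$

Moreover, there is $\Delta_0=\Delta_0(\sigma_1,\sigma_2)>0$ such that $N_1/n\to p^\circ$ almost surely whenever $\Delta\le\Delta_0$ or $\Delta^2\ge\sigma_1^2-\sigma_2^2$.

*Proof. Lower bound.* Fix $x_1^0\in(1/2,p^\circ)$. By Lemma 6, there is $x_2^0\in[1-\nu,1-x_1^0)$ such that $S_1<S_2$ on the segment $\{0<x_1\le x_1^0,\ x_2=x_2^0\}$. On that segment, $\hat q_1>\sigma_1^2\ge\sigma_2^2y_1^2/x_2^2$, so $\rho_2<\infty$ by Lemma 4. By (P) and Lemma 7, no limit path crosses the segment. Every limit path therefore ends with $x_1\ge x_1^0$.

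*Upper bound.* Fix $x_1>p^\circ$. By Lemma 6, $S_2<S_1$ for every $x_2$. It suffices to show $\rho_1<\infty$ for every $x_2\in(0,1-x_1)$, since no limit path can then pass this value of $x_1$.

If $x_1>\bar p$, then $\hat q_2\ge\sigma_2^2+\Delta^2>\sigma_1^2y_2^2/x_1^2$, and Lemma 4 applies. This proves the displayed bounds. It also proves convergence when $\Delta^2\ge\sigma_1^2-\sigma_2^2$, because then $\bar p\le1/2$.

*Small gaps.* Let $p^\circ<x_1<\bar p$. Expanding (7) to first order shows that $p^\circ\to\nu$ as $\Delta\to0$, so $x_1\to\nu$. Write $x=x_1$ and $y=y_2=1-x$, and regard the indices as functions of $r\in(0,y)$.

Rescale the samples so that $\sigma_1=x$. Then $\sigma_2^2=y(y-h)$ with $h>0$ and $h\to0$. The condition $\hat q_2/y^2>\sigma_1^2/x^2$ becomes $r<r_0\triangleq\Delta^2/h$. Hence $\rho_1\le S_2$ for $r<r_0$. Put $S^0=S_2(r_0)$, so that $2S^0\le h(1+o(1))$.

We claim that, for small $\Delta$,

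$$\tilde S_1(r)>S^0\quad\text{for all }r\in[r_0,y).\tag{8}$$

Given (8), apply Lemma 5 to the zero-cost route of alternative 2 that ends at $r$ slightly below $r_0$. This gives $\rho_1<\infty$ for $r\ge r_0$ and finishes the proof.

To prove (8), let $u=1-r_0/r$. The function $rS_1(r)$ is increasing, so $S_1(r)>(1-u)S^0$. It thus suffices to show $r\psi(1+\zeta)\ge uS^0$. Suppose this fails along a sequence with $\Delta\to0$. Recall that

$$\zeta=\frac xr\Big(1-\frac{(x^2+(x+r)\Delta^2/r)(y-r)^2}{(x+r)^2\,y(y-h)}\Big)^+ .$$

If $r$ stays bounded away from zero along a subsequence, then so does $\zeta$, while $S^0\to0$. So we may assume $r\to0$, and hence $r_0\to0$.

Expand the inequality $S_2<S_1$ at the point $\lambda r_0$, where $\lambda=(x-y)/x$. This gives

$$hx-\frac{h(x-y)}{2\lambda}\le\lambda r_0+o(r_0+h),\qquad\text{so}\qquad \vartheta\triangleq\frac h{r_0}\le2-\frac{2y^2}{x^2}+o(1).$$

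Using $\Delta^2/r\le h=O(r)$ in the formula for $\zeta$, we eventually have

$$\zeta\ge\frac{2-\vartheta(1-u)}{y}-o(1)\ge2y+\frac{\vartheta u}y\ge\sqrt{8\vartheta u}.$$

Now $\vartheta u\le2$, and $2\psi(1+t)\ge t^2/7$ on $[0,4]$. Hence $2r\psi(1+\zeta)\ge\frac87hu\ge2uS^0$, a contradiction. ∎

We can now compare the two notions of optimality. If $\Delta^2<4\sigma_1\sigma_2$, the rate-optimal share is exactly $p_1^*=\nu$. To see this, take $p_1=\nu$ in (1), and write the distances from the minimizing $z$ to the two means as $\sigma_1u_1$ and $\sigma_2u_2$. Stationarity requires $u_1=u_2$ or $u_1u_2=1$, and the latter forces $\Delta^2\ge4\sigma_1\sigma_2$. At $u_1=u_2$, the objective does not depend on the allocation, so no allocation has a larger rate.

In this range, the rate criterion makes no adjustment for unknown variances, but the optimal policy always moves toward equal allocation. For example, if $\sigma_1=2$, $\sigma_2=1$ and $\Delta=2$, then $p_1^*=2/3$, whereas the optimal policy converges to $p^\circ\approx0.56$.

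## 5 ASYMPTOTIC ALLOCATION FOR THREE OR MORE ALTERNATIVES

Let $k\ge3$. For $a\ne*$, define $S_a=I_a(x_a+r,m_*)$ and

$$F_a=\min_{z,\ 0\le h\le r}\big\{I_a(x_a+r-h,z)+I_*(x_*+h,z)\big\}.\tag{9}$$

Then $F=\min_aF_a$ and $F^{(*)}=\min_aS_a$. We first show that an inferior alternative can be sampled only when its index $F_a$ is minimal.

**Lemma 8** If $b\ne*$ and $F_b>F$, then $\rho_b\le F$.

*Proof.* Let $\mathcal A=\{a:F_a=F\}$. Define the functions of the state $g_a=(2\mathbb P(\theta_a>\theta_*)-1)^+$ and $g=\sum_{a\in\mathcal A}g_a$, keeping the label $*$ fixed. By symmetry of the posteriors, $g_a>0$ exactly when $m_a>m_*$.

*Step 1: reduction to pairwise comparisons.* We show that, for some $\gamma>0$ and every sampling policy,

$$\mathrm{PCS}=\Pi_*(s)+\mathbb E\,g(\text{final state})+O(e^{-n(F+\gamma)}).\tag{10}$$

Take a minimizer of $I$ on $\mathcal C_0$, with $z_a\ge z_*$. Only $a$ and $*$ move, so $a\in\mathcal A$. No other $a'$ has $z_{a'}\ge z_*$. Otherwise only $*$ would move, and stopping it at the larger of $m_a$ and $m_{a'}$ would cost less.

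By compactness, there is $\eta>0$ such that all minimizers lie in the open set

$$\mathcal U=\{\text{for some }a\in\mathcal A,\ z_{a'}<z_*-\eta\text{ for all }a'\notin\{a,*\}\}.$$

As $\delta\downarrow0$, the minimum of $I$ on $\mathcal C_\delta$ tends to $F$. Its minimum on $\mathcal C_\delta\setminus\mathcal U$ tends to a strictly larger value.

Restrict attention to bounded final variances, using Lemma 1. Off $\mathcal C_\delta$, both $\max_a\Pi_a-\Pi_*$ and $g$ vanish for large $n$. On $\mathcal U$, (3) bounds the posterior probability that some $a'\notin\{a,*\}$ beats $*$ by $e^{-cn}$, with $c>0$ independent of $\delta$. So the two quantities differ there by at most $2e^{-cn}$. Taking $\delta$ small, Lemma 1 and the martingale property of $\Pi_*$ give (10).

Next, allocate statically according to a minimizer, and perturb $z$ so that $z_a>z_*$. By (2), (5) and (10),

$$V-\Pi_*\ge e^{-nF-o(n)}.\tag{11}$$

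*Step 2: the value of one more sample.* Let $\pi$ sample $b$ and then act optimally. With expectations over its final state, we show

$$\mathbb E^\pi[P_*g-g]\ge e^{-O(\sqrt n)}\big(\mathbb E^\pi g-e^{-n(F+1)}\big).\tag{12}$$

Fix $a\in\mathcal A$ and let $D=m_*-m_a$. Then $\mathbb E^\pi g_a$ is at most the probability that $D$ becomes negative. Also, $P_*g_a-g_a$ is the posterior expectation of $H(t)-H(0)\ge0$, where $t=q_*/(\kappa_*(\kappa_*+1))$.

Condition on variances in the compact set of Lemma 1. The steps of $D$ are centered normal with standard deviation $O(1/n)$. Given that a step takes $D$ below zero for the first time, the overshoot is at most that standard deviation with probability at least $1/2$.

The Brownian motions driving $m_a$ and $m_*$ have remaining duration $O(1/n)$. By the Brownian small-ball estimate, both stay within $n^{-3/4}$ of their current values with probability at least $e^{-O(\sqrt n)}$. On that event, $|D|\le3n^{-3/4}$ at the end, whatever $\pi$ does. Since $t\asymp n^{-2}$, (4) then gives $H(t)-H(0)\ge e^{-O(\sqrt n)}$. Summing over $a$ proves (12).

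*Step 3: freeing a sample.* Modify $\pi$ by replacing its samples of $b$ with artificial draws from the predictive law of that stream. The law of the data of the other alternatives is unchanged, and at least one sample is freed. At the end, give one freed sample to $*$ and any others to $b$. Since $g$ does not involve $b$, (10) and (12) give

$$L_b\ge e^{-O(\sqrt n)}\,\mathbb E^\pi g-O(e^{-n(F+\gamma)}),$$

where we take $\gamma\le1$. On the other hand, (10) and (11) give $L_b\ge e^{-nF-o(n)}-\mathbb E^\pi g$. Together these imply $L_b\ge e^{-nF-o(n)}$. ∎

The next lemma explains the departure from OCBA. When two inferior alternatives tie, further samples of the leader help to decide which of them deserves attention.

**Lemma 9** Suppose $F<F^{(*)}$. If $a$ and $b$ are distinct inferior alternatives with $F_b\ge F_a$, then $\rho_b\le F$.

*Proof.* By Lemma 8, we may assume $F_a=F_b=F$. Take a minimizer $(h,z)$ for $F_a$. Since $F_a<S_a$, it has $h>0$ and $z\ne m_*$.

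We first show that $(h,z)$ is not also a minimizer for $F_b$. Suppose it is. If $h=r$, then $z=m_a=m_b$, which is impossible. Otherwise put $h'=r-h$ and $y_i=x_i+h'$ for $i=a,b$. The values of $I_a$ and $I_b$ agree, and by the first-order conditions in (9), so do their partial derivatives. By (5),

$$\partial_zI_i=\ell_i/\hat q_i\triangleq\lambda\ne0,\qquad\partial_yI_i=-\lambda^2\hat q_i/(2y_i^2).$$

Thus $w=\hat q_i/y_i^2$ is common to $a$ and $b$, and

$$I_i=-\frac{x_i}2\log\Big(1-\lambda^2wh'\,\frac{x_i+h'}{x_i^2}\Big).$$

Each term in the power series of this expression strictly decreases in $x_i$. Hence $x_a=x_b$. Then $\hat q_a=\hat q_b$ and $\ell_a=\ell_b$, which again forces $m_a=m_b$.

Now follow the route of $*$ to $(x_*+h,z)$ for a short time, reaching $\omega'$ at cost $J$. Part 2 of Lemma 2 gives

$$J+F_a(\omega')=F<J+F_b(\omega').$$

By Lemma 8, $\rho_b(\omega')\le F-J$. On a short enough segment, $F^{(*)}$ stays above $F(\omega)$. Lemma 3 completes the proof. ∎

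**Theorem 2** Let $k\ge3$, let the means be distinct, and define

$$\tau_0=\min_{a\ne*}\frac{\sigma_*}{\sigma_*+\sqrt{\sigma_a^2+\Delta_a^2}}.$$

For each $\tau\in(0,\tau_0)$, there are $C,\varepsilon_0>0$, depending only on $\tau$ and the instance, with the following property. If $0<\varepsilon\le\varepsilon_0$, then under every optimal policy, almost surely,

$$\limsup_{n\to\infty}\frac1n\sum_{a\ne*}N_a(\lfloor\tau n\rfloor)\le C\varepsilon .$$

In particular, the final count satisfies $\liminf_n N_*/n\ge\tau-C\varepsilon$.

*Proof.* Evaluate all indices at $(m,v)=(\mu,\sigma^2)$, and let $w_a=\sigma_a^2+\Delta_a^2$. In (9), choose

$$z=\mu_*-\frac{x_a\Delta_a\sigma_*^2}{w_a}\Big(\frac1{x_*}-\frac1{x_*+h}\Big).$$

For $x_*$ and $r-h$ bounded away from zero, a Taylor expansion gives

$$F_a\le x_aE_a+\frac{x_a^2\Delta_a^2}{2w_a^2}\phi_a(h)+O(x_a^3),\qquad\phi_a(h)=\frac{w_a}{r-h}+\frac{\sigma_*^2}{x_*+h}-\frac{\sigma_*^2}{x_*}.$$

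At $h=0$, the right side is the expansion of $S_a$.

We work in $\mathcal X=\{0<x_*\le\tau,\ 0<x_a\le\delta\text{ for }a\ne*\}$. Fix $\tau_1\in(0,\tau)$ small enough that $\phi_a(1/2)\le-1$ at $x_*=\tau_1$ whenever $\delta$ is small. Since $\tau<\tau_0$, the derivative $\phi_a'(0)=w_a/r^2-\sigma_*^2/x_*^2$ is negative and bounded away from zero for $\tau_1\le x_*\le\tau$ and small $\delta$. We can therefore fix $\delta\le\tau_1$ such that, on $\mathcal X$ and for all $a\ne*$,

$$F_a<S_a\ \text{ if }x_*\ge\tau_1,\qquad F_a<x_aE_a\ \text{ if }x_*=\tau_1.\tag{13}$$

Let $\bar x$ be $x$ with $x_*$ replaced by $\max(x_*,\tau_1)$, and let $\bar r$ be its remaining budget. Define

$$G_a(x)=\bar r\,F_a(\bar x)/\bar x_*^2 .$$

These functions are continuous on $\mathcal X$ and have three properties.

1. *If $G_b=\max_aG_a$, then $\rho_b(x)<\infty$.* There are at least two inferior alternatives, so (13) and Lemma 9 give $\rho_b(\bar x)\le F(\bar x)$. If $x_*<\tau_1$, follow the zero-cost route of $*$ from $x$ to $\bar x$. Along it, $F^{(*)}\ge\min_ax_aE_a>F(\bar x)$, so Lemma 3 applies.
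2. *$G_a$ is nonincreasing in every coordinate other than $x_a$.* Replace $(x_*,r)$ by $(\lambda_1x_*,r/\lambda_2)$, where $\lambda_1,\lambda_2\ge1$, and replace $h$ by $h/\lambda_2$ in (9). Each factor $y/(y-x)$ in (5) grows by at most the factor $\lambda_1\lambda_2$. By concavity of the logarithm, $F_a$ grows by at most the factor $\lambda_1^2\lambda_2$.
3. *$c_1x_a\le G_a\le c_2x_a$ for positive constants $c_1,c_2$.* The upper bound follows from $F_a\le S_a$. For the lower bound, either $a$ or $*$ must move by at least $\Delta_a/2$, and $\bar x_*\ge x_a$.

By (P) and the first two properties, $\max_aG_a$ is nonincreasing along a limit path after the first stage, for as long as the path stays in $\mathcal X$. If all coordinates lie in $(0,\varepsilon]$ at some such time, the third property gives $x_a\le(c_2/c_1)\varepsilon$ thereafter for $a\ne*$. For small $\varepsilon$, this is below $\delta$, so the path stays in $\mathcal X$ until time $\tau$. Applying this at the end of the first stage proves the theorem. ∎

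The last step also applies without a large first stage. It shows that no ray $x(t)=t\vec p$ with all $p_a>0$ is a limit path. Thus even for $n_0=1$, an optimal policy cannot track $\vec p^{\,*}$ throughout the horizon. With a first stage, the final allocations can be separated as well.

**Corollary 1** Let $k\ge3$ and let the means be distinct. Suppose that either

1. the variances are equal, and a fixed vector of means is multiplied by a sufficiently small positive number; or
2. all $\Delta_a$, $a\ne*$, and all variances lie in a fixed compact subset of $(0,\infty)$, and $k$ is sufficiently large.

Then, for all sufficiently small $\varepsilon>0$, every optimal policy satisfies $\liminf_nN_*/n>p_*^*$ almost surely.

*Proof.* By Theorem 2, it suffices to show $p_*^*<\tau_0$.

In the first case, $\tau_0\to1/2$ as the means are scaled down. The ratio of (1) to the known-variance rate tends to one uniformly, so $\vec p^{\,*}$ tends to the known-variance optimum. That optimum is positive and satisfies $p_*^2=\sum_{a\ne*}p_a^2$ (Glynn and Juneja 2004). Hence $p_*^2<(1-p_*)^2$, so $p_*<1/2$.

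In the second case, $\tau_0$ is bounded below. Let $T=\sum_{a\ne*}1/E_a$. Since $\mathscr R_a\le p_aE_a$, the optimal rate is at most $(1-p_*^*)/T$. For any fixed $\eta\in(0,1)$, the allocation $p_*=\eta$, $p_a=(1-\eta)/(TE_a)$ has rate $(1-\eta-o(1))/T$, because $p_a/p_*\to0$ uniformly. Therefore $p_*^*\to0$ as $k\to\infty$. ∎

These results give EI a second interpretation. Its concentration on the best alternative is a defect under the rate criterion, but the optimal policy shares it early in the horizon. Moreover, $F_a/x_a\to E_a$ as $x_a\to0$ with $x_*$ and $r$ bounded below. So the index in Lemma 8 reduces to the quantity that EI balances.

## 6 CONCLUSION

This paper studies the exactly optimal Bayesian policy for fixed-budget R&S with normal samples and unknown variances. For two alternatives with distinct means and unequal variances, its allocation lies strictly between equal and Neyman allocation, and (7) gives its limit for small and for large gaps. For three or more alternatives with distinct means, after a small proportional first stage, it concentrates on the best alternative for an explicit portion of the budget. The rate-optimal allocation is therefore not, in general, the large-budget limit of the optimal policy.

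The description is not complete. For two alternatives and intermediate gaps, Theorem 1 may give only an interval. For three or more alternatives, we have not identified the full final allocation or removed the first-stage assumption from Theorem 2. We also do not quantify the Bayes risk lost by using the rate-optimal allocation.
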